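# Minimax Limits of Invariant Federated Learning: Logarithmic Speedup and Client Exit for Smooth Strongly Convex Risks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how accurately $N$ clients with $n$ samples each can learn an invariant parameter when every client also has its own environmental parameter. We assume smooth losses, strongly convex risks, bounded optima and bounded gradient variance. The covariance of the environmental gradient is bounded by a known matrix whose eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ sum to one. The minimax squared error over all such problems is of order
$$\frac1n\Big[\frac1M\Big(\sum_{j\le M}\sqrt{\lambda_j}\Big)^2+\sum_{j>M}\lambda_j\Big],\qquad M=\min\{n,\lceil\log 2N\rceil\},$$
for every $N$, $n$ and spectrum, with constants free of all dimensions. The worst-case speedup from federation is therefore at most logarithmic in $N$. The lower bound holds with pooled raw data and under parameter orthogonality. The upper bound is attained in $O(\log 2n)$ rounds by letting each client simulate a less noisy gradient with signed weights. If the clients share the same optimal invariant parameter, all but $N^\varepsilon$ of them can exit at the cost of a factor $O(1/\varepsilon)$. For smoother losses we prove bounds that match for flat spectra and for power laws with exponent other than 1 and 2. For other spectra they differ by at most a polylogarithmic factor in the environmental dimension.

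**Index Terms**—Invariant learning, federated learning, parameter orthogonality, exit strategy, incidental parameters, minimax rate

## I. Introduction

Edge systems contain many devices, each with a small dataset from its own environment. Federated learning (FL) is expected to make up for the small datasets by the large number of devices. Ideally, $N$ clients with $n$ samples each would learn what they have in common with squared error $1/(Nn)$.

Hao et al. [1] describe heterogeneity by splitting each client's optimum into an invariant part and an orthogonal environmental part. They propose a local penalty to keep the second part from disturbing the first, and they let slow or aberrant clients exit. Their analysis concerns the optimization of given risks, and it leaves two statistical questions. Can orthogonality protect the invariant parameter when each environmental parameter must be inferred from only $n$ samples? And how much accuracy is lost when clients leave?

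We answer both in the minimax sense. In the worst case, $N$ clients provide a budget of only $\min\{n,\log N\}$ for reducing the noise in each client's environmental parameter. The best way to spend this budget across the noise spectrum determines the error. Under Assumptions 1–4 of Section III, the contributions are as follows.

- We prove a lower bound for every estimator. It holds even if the invariant parameter is exactly common to all clients and the loss has no interaction between the two blocks near any client's optimum. The proof combines Tverberg's theorem with secret sharing across the scales of the spectrum.
- We propose **Fed**erated learning with **S**igned **O**rthogonal **G**radients (FedSOG), which uploads one vector of the size of the invariant parameter per round. Its analysis needs no likelihood model and no bound on either dimension.
- For Lipschitz gradients, the two bounds match for every spectrum, which gives the price of client exit up to constants. For gradients of Hölder order $s>1$, they match for flat spectra and for power laws with exponent other than 1 and 2.

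These are worst-case statements over losses. A particular loss may allow a faster rate.

## II. Related Work

Models with shared and personal blocks are common in FL [2], [3]. General guarantees for shared representations have the form $d/(Nn)+k/n$, where $d$ and $k$ are the two block sizes [4]. The second term is needed to learn the personal blocks. We ask how much of it remains when only the shared block is wanted.

This is the incidental parameter problem of Neyman and Scott [5]. Its remedies include parameter orthogonality [6], bias correction [7] and higher-order orthogonality [8]. Bonhomme, Jochmans and Weidner [9] obtain valid inference when $N=o(n^q)$, for any fixed $q$, in sufficiently regular likelihood models with nuisance parameters of bounded dimension. Dhaene and Weidner [10] iterate bias corrections and leave open the best trade-off between bias and variance. Beyhum et al. [11] go beyond fixed-order corrections for average effects. We know of no published matching minimax rate for the shared parameter under general losses with nuisance parameters of unrestricted dimension.

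Our methods are closest to those of functional estimation. The pairing of polynomial approximation with moment matching comes from [12], [13]. The scale $(n\min\{n,\log N\})^{-1/2}$ is known for populations of scalar binomial parameters [14], [15]; see also [16]. Emulating a larger sample appears in [17]. For a single high-dimensional sample, lower bounds built from bumps on a packing appear in [18], and Taylor corrections with sample splitting in [19], [20]. We use all of these ideas. The new parts are the rate for an arbitrary spectrum, the lower bound that combines its scales, and the signed gradient simulation that attains it.

## III. The System Model of Invariant Federated Learning

### A. The Federated System with Exit

Client $i\le N$ holds $n$ samples from an unknown distribution $P_i$, and all samples are independent. The model is $w=(\theta,\eta)\in\mathbb R^d\times\mathbb R^k$. The loss $\ell(w;z)$ and the split into blocks are known. Define
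$$R_i(w)=\mathbb E_{P_i}\ell(w;Z),\qquad F_i(\theta)=\min_\eta R_i(\theta,\eta),\qquad \theta^*=\arg\min_\theta\sum_iF_i(\theta),$$
and let $\eta_i(\theta)$ be the inner minimizer.

An instance is *invariant* if $\theta^*$ minimizes every $F_i$. Each local optimum is then the sum of the orthogonal vectors $w^I=(\theta^*,0)$ and $w_i^e=(0,\eta_i(\theta^*))$. We do not assume the further condition $\langle\nabla R_i(w^I),w^I\rangle=0$ used in [1].

Fix $s\ge1$, $0<\mu\le1/2$ and $L\ge2$, and put $J=\lceil s\rceil-1$. Norms are Euclidean or operator norms, and $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. Positive constants $c,C$ depend only on $s,\mu,L$ and may change from line to line.

**Assumption 1** (Smoothness). For every $z$, the derivatives of $\nabla\ell(\cdot;z)$ of orders $1,\dots,J$ are bounded by $L$. Its derivative of order $J$ is $(s-J)$-Hölder with constant $L$.

The case $s=1$ is ordinary $L$-smoothness. The case $s=2$ adds a Lipschitz Hessian.

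**Assumption 2** (Convexity). Each $R_i$ is $\mu$-strongly convex.

**Assumption 3** (Bounded Noise). For all $i$ and $w$,
$$\operatorname{tr}\operatorname{Cov}_{P_i}(\nabla_\theta\ell(w;Z))\le1,\qquad \operatorname{Cov}_{P_i}(\nabla_\eta\ell(w;Z))\preceq\Sigma .$$
Here $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ is known, $\lambda_1\ge\dots\ge\lambda_k\ge0$ and $\sum_j\lambda_j=1$. We set $\lambda_j=0$ for $j>k$.

**Assumption 4** (Compactness). $\|\theta^*\|\le1$ and $\|\eta_i(\theta^*)\|\le1$ for all $i$.

It follows that $F_i$ is $\mu$-strongly convex and $L$-smooth, that $\nabla F_i(\theta)=\nabla_\theta R_i(\theta,\eta_i(\theta))$, and that $\eta_i$ is $(L/\mu)$-Lipschitz. A gradient step of size $1/L$ on $F_i$ or on $R_i(\theta,\cdot)$ contracts distances by $\rho=1-\mu/L$.

To model exit, we let the server hear from a set of at least $N'$ clients in each round, for example the fastest ones. This set may depend on earlier rounds. It may not depend on unused samples or on the randomness of the current round.

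### B. The Noise Profile and the Scheme

For integers $m\ge1$, define
$$\Lambda(m)=\frac1m\Big(\sum_{j\le m}\sqrt{\lambda_j}\Big)^2+\sum_{j>m}\lambda_j,\qquad \Lambda_*(m)=\max_j\frac{j^2\lambda_j}{j+m}.$$
The target rate is
$$\mathcal E(N,n)=\frac1{Nn}+\Big(\frac{\Lambda(M)}n\Big)^s,\qquad M=M(N,n)=\min\{n,\lceil\log2N\rceil\}.$$
We will use
$$\frac1m\le\Lambda(m)\le1,\qquad \Lambda(m')\le\frac{2m}{m'}\Lambda(m)\quad(m'\le m).\tag{1}$$
The last bound holds because $\sum_{m'<j\le m}\lambda_j\le(\sum_{j\le m}\sqrt{\lambda_j})^2/m'$.

For $a=0,1,\dots$ put $\sigma_a=\sqrt{\lambda_{2^a}}$. If $m$ is a power of two and $H=\sum_{2^a\le m}2^a\sigma_a$, comparison over dyadic blocks gives
$$\frac{H^2}{4m}\le\Lambda(m)\le\frac{2H^2}m+\sum_{2^a>m}2^a\sigma_a^2.\tag{2}$$

**Algorithm 1** (FedSOG with exit).

1. Set $\theta=0$ and $T=\lceil s\log(2n)/\log(1/\rho)\rceil$.
2. For $t=T,T-1,\dots,1$:
   - **Server:** broadcast $\theta$.
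   - **Client:** take $n'=\lfloor n/(2t^2)\rfloor$ fresh samples. If $n'$ is below a constant $C$, upload $0$. Otherwise upload the message $G$ of Theorem 2, with budget $m=\max\{1,\lfloor cM(N',n')\rfloor\}$.
   - **Server:** average the received messages to get $\bar G$. Replace $\theta$ by the projection of $\theta-\bar G/L$ onto the unit ball.
3. Output $\hat\theta=\theta$.

## IV. The Basis of the Exit Strategy

This section bounds what additional clients can contribute.

### A. Environments That Cannot Be Told Apart

Consider two finitely supported priors, labeled $+$ and $-$, over distributions on $\mathbb R^k$ with covariance at most $\Sigma$ and mean in the unit ball. Let $U_+$ and $U_-$ be their sets of means. A client draws a distribution from one prior and then draws $n$ samples from it.

We call the priors a *hidden pair* if the two resulting laws of the $n$ samples are within total variation $1/(2N)$. The *gap* of the pair is $\operatorname{dist}(U_+,U_-)$.

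**Lemma 1** (Moment Matching). Let $\mathcal P$ be a linear space of functions on $[-1,1]^r$ that contains the constants and has dimension at most $y^r$. There are $4^r$ probability measures that agree on $\mathcal P$ and have disjoint finite supports, whose union is $\sqrt r/(9y)$-separated. For polynomials of degree at most $D$, where $D\ge r$, one can take $y=2eD/r$.

*Proof.* The unit ball has volume at most $(2\pi e/r)^{r/2}$. So a maximal $\sqrt r/(9y)$-separated subset of the cube has at least $(4y)^r$ points.

Tverberg's theorem [21] says that any $(q-1)(b+1)+1$ points of $\mathbb R^b$ can be split into $q$ parts whose convex hulls have a common point. Apply it to the evaluation vectors of our points, with $b=\dim\mathcal P-1$ and $q=4^r$. The convex weights of the common point are the required measures. The last claim follows from $\binom{r+D}r\le(2eD/r)^r$. ∎

Fix a set of coordinates, positive probabilities $p_j$ on it, numbers $0<v_j\le\lambda_j$ and an integer $1\le D\le n$. Put $\alpha^2=D/(e^5n)$. For a vector $x$ with entries in $[-1,1]$, let $Q_x$ be the law of
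$$X=\pm\sqrt{v_j/p_j}\;\mathbf e_j\quad\text{with probability }\ p_j(1\pm\alpha x_j)/2.\tag{3}$$
Its covariance is at most $\Sigma$, and its mean has coordinates $\alpha\sqrt{v_jp_j}\,x_j$. This mean lies in the unit ball. The covariance and norm bounds also hold for independent draws of this form on disjoint sets of coordinates.

**Lemma 2** (Indistinguishability). If two priors on $x$ have the same moments up to degree $D$, their mixtures of $Q_x^{\otimes n}$ are within total variation $e^{-2D}$. They are equal if $D=n$.

*Proof.* In $L^2(Q_0^{\otimes n})$, the likelihood ratios of $x$ and $x'$ have inner product $(1+\alpha^2\sum_jp_jx_jx_j')^n$. Integrate this twice against the difference of the priors. The terms of order at most $D$ vanish, so the squared $L^2$ distance between the mixtures is at most
$$4\sum_{D<l\le n}\binom nl\alpha^{2l}\le4\sum_{D<l\le n}e^{-4l}.$$
Total variation is at most half of the $L^2$ distance. ∎

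**Lemma 3** (Hidden Pairs).

(a) There is a hidden pair in which all the means are pairwise at squared distance at least $c\Lambda_*(M)/n$.

(b) There is a hidden pair with squared gap at least $c\Lambda(M)/n$.

*Proof.* Note that either $M=n$ or $e^{-2M}\le1/(2N)$.

*One scale.* Take $r$ coordinates on which $\lambda_j\ge v>0$, and set $v_j=v$.

If $r\le n$, use (3) with $p_j=1/r$ and $D=\min\{n,r+M\}$. As priors take two of the measures of Lemma 1 for degree $D$.

If $r>n$, use $\lfloor r/n\rfloor$ independent copies of (3), each on $n$ coordinates, with $p_j=1/n$ and $D=n$. The probabilities of the $n$ samples are polynomials of degree at most $n$ in each block of $x$. Such polynomials form a space of dimension at most $4^{n\lfloor r/n\rfloor}$, and we apply Lemma 1 with $y=4$.

In both cases all the means are pairwise at squared distance at least
$$\frac{c\,v\,r^2}{n(r+M)}.\tag{4}$$
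The total variation is zero if $r+M\ge n$, and at most $e^{-2(r+M)}$ otherwise. Taking the first $r$ coordinates, $v=\lambda_r$ and the best $r$ proves (a).

For (b), let $m\in[M,2M)$ be a power of two. Let group $a$ consist of the integers $j$ with $2^{a-1}<j\le2^a$. It has $r_a=\lceil2^{a-1}\rceil$ coordinates, and $\lambda_j\ge\sigma_a^2$ on it. By (1), it suffices to attain each of the two terms on the right of (2).

*The second term.* Use the one-scale construction independently on every group with $2^a>m$ and $\sigma_a>0$, with the same sign in all groups. Since $r_a\ge M$, (4) gives a squared gap of at least $c\sum_{2^a>m}2^a\sigma_a^2/n$. The total variation is at most the sum over the groups. That sum is zero if $M=n$ and at most $e^{-2M}$ otherwise.

*The first term.* Keep the groups with $2^a\le m$ and $\sigma_a\ge H/(4m)$. They form an initial segment and contribute at least $H/2$ to $H$. Put
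$$D_a=\lceil4m2^a\sigma_a/H\rceil\ge r_a,\qquad \bar D=\sum_aD_a\in[2m,8m].$$
Call a set $A$ of groups *heavy* if $\sum_{a\in A}D_a>\bar D/2$, and *light* otherwise.

We share a secret bit among the groups by the method of Komargodski, Naor and Yogev [22]. Set $b_\emptyset=0$. Let $b_A$ be the secret if $A$ is heavy, and an independent fair bit if $A$ is light and nonempty. Group $a$ receives the bits $b_A\oplus b_{A\setminus\{a\}}$ for all $A$ with $\max A=a$. The scheme has three properties.

- The share of group $a$ has $2^a\le2r_a$ bits.
- The shares of a heavy set determine the secret, by telescoping.
- The shares of a light set $B$ have the same law under both secrets. Indeed, flipping $b_A$ for every $A\not\subseteq B$ flips the secret and leaves these shares unchanged.

For each group, take the $4^{r_a}$ measures of Lemma 1 for degree $D_a$, and assign a different one to each possible share. The prior for a given secret first draws the shares. It then draws each block of $x$ independently from the measure assigned to its share.

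Consider a monomial of degree at most $M\le\bar D/2$. The groups in which its degree exceeds $D_a$ form a light set. Its conditional mean depends only on the shares of that set. So the two priors have the same moments up to degree $M$. Use (3) with $D=M$, and with $v_j=\sigma_a^2$ and $p_j=D_a/(\bar Dr_a)$ in group $a$. Lemma 2 gives a hidden pair.

Share vectors for different secrets can agree only on a light set. Hence they differ on groups whose $D_a$ sum to at least $\bar D/2$. Each such group adds to the squared distance between the means at least
$$c\,\alpha^2\sigma_a^2\frac{D_a}{\bar D}\Big(\frac{r_a}{D_a}\Big)^2\ge\frac{c\,D_aH^2}{nm^2},$$
where we used $D_a\le8m2^a\sigma_a/H$. The sum is at least $cH^2/(nm)$. ∎

### B. Contribution Analysis for Many Clients

**Theorem 1** (The Lower Bound for Every Estimator). For all $N,n,d,k\ge1$ and every $\Sigma$ as in Assumption 3, there is a loss with the following property. For every estimator that knows the loss and sees all $Nn$ samples, some invariant instance satisfying Assumptions 1–4 has
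$$\mathbb E\|\hat\theta-\theta^*\|^2\ge c\Big[\frac1{Nn}+\Big(\frac{\Lambda_*(M)}n\Big)^s\Big].$$
If $s=1$, then $\Lambda_*$ can be replaced by $\Lambda$.

In these instances the two gradient blocks are uncorrelated. Near each client's optimum, the loss is a function of $\theta$ plus a function of $\eta$.

*Proof.* It suffices to obtain each term separately. For the first, use $\ell=\frac12\|\theta-z\mathbf e_1\|^2+\frac12\|\eta\|^2$ and the two hypotheses $Z\sim\mathcal N(\pm\frac12(Nn)^{-1/2},1)$. By Pinsker's inequality the two laws of the data are within total variation $1/2$, which gives error $c/(Nn)$.

For the second term, take the pair of Lemma 3(a) if $s>1$ and that of Lemma 3(b) if $s=1$. Let $\delta\le1$ be the guaranteed distance, and put $\epsilon=c\delta^s$ with $c$ small. Let $\chi$ be a fixed smooth function equal to $1$ on $[0,1/16]$ and to $0$ on $[1/5,\infty)$. We use the loss
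$$\ell(\theta,\eta;X)=\tfrac12\|\theta\|^2+\tfrac12\|\eta-X\|^2-\Psi(\theta,\eta).$$

For $s>1$, set
$$\Psi=\epsilon\theta_1\sum_\pm\sum_{u\in U_\pm}\pm\chi\big((\|\theta\|^2+\|\eta-u\|^2)/\delta^2\big).$$
The bumps have disjoint supports, so $\|\nabla^j\Psi\|\le C\epsilon\delta^{1-j}$ for $j\le J+2$, in every dimension. Interpolating between orders $J+1$ and $J+2$ bounds the $(s-J)$-Hölder constant of $\nabla^{J+1}\Psi$ by $C\epsilon\delta^{-s}$.

For $s=1$, take a Lipschitz function $f_0:\mathbb R^k\to[-1,1]$ that equals $\pm1$ within distance $\delta/4$ of $U_\pm$. The Lasry–Lions theorem [23] says that
$$f(\eta)=\sup_y\inf_z\Big\{f_0(z)+\frac{\|z-y\|^2}{4t}-\frac{\|y-\eta\|^2}{2t}\Big\}$$
has a $(C/t)$-Lipschitz gradient, with $C$ absolute. Also $|f|\le1$, and $f(\eta)$ depends only on $f_0$ within distance $5\sqrt t$ of $\eta$. Take $\sqrt t=\delta/40$. Then $f=\pm1$ near $U_\pm$, and $\|\nabla f\|\le C/\delta$ by interpolation. Set $\Psi=\epsilon\theta_1\chi(\theta_1^2/\delta^2)f(\eta)$. Its gradient is $(C\epsilon/\delta)$-Lipschitz.

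In both cases Assumptions 1 and 2 hold for small $c$. The gradient in $\theta$ is deterministic, and the gradient in $\eta$ has the covariance of $X$. If $X$ has mean $u\in U_\pm$, then $\Psi=\pm\epsilon\theta_1$ near $(\pm\epsilon\mathbf e_1,u)$. This point is stationary, so it is the client's optimum. This gives the remaining assumptions and the structural claims.

Draw a fair sign, and then draw $P_1,\dots,P_N$ independently from the prior with that sign. The instance is invariant, with $\theta^*=\pm\epsilon\mathbf e_1$. The two laws of all the data are within total variation $1/2$. Hence $\hat\theta$ is at distance at least $\epsilon$ from $\theta^*$ with probability at least $1/4$. ∎

Theorem 1 applies to every local penalty and every aggregation rule. Parameter orthogonality at the optimum does not remove the error.

## V. Generalization and Convergence Analysis of FedSOG

A client needs $\nabla_\theta R_i(\theta,\eta_i(\theta))$, but it knows $\eta_i(\theta)$ only to accuracy $n^{-1/2}$. Averaging over clients reduces variance and leaves bias. We therefore let each client accept a large variance in exchange for a small bias. Throughout this section $p=\lceil s\rceil+2$.

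### A. Simulating a Less Noisy Gradient

In this subsection $X_1,\dots,X_n$ are independent copies of a vector $X$ with mean $u$. We write $x_{\le t}$ for the first $t$ coordinates of $x$. The first lemma adapts median-of-means estimators [24] and the intersection method of [25].

**Lemma 4** (Pilot Estimates).

(a) If $n\ge C$, some estimator $U$ has $\|U-u\|_{2p}\le C\sqrt{\operatorname{tr}\operatorname{Cov}(X)/n}$.

(b) If $\operatorname{Cov}(X)\preceq I$ and $n\ge C\bar t$, a single estimator $U$ has $\|(U-u)_{\le t}\|_t\le C\sqrt{t/n}$ for all integers $1\le t\le\bar t$.

*Proof.* (a) Form $4p+1$ block means, and choose the one with the smallest median distance to all of them. If a majority lie within $x$ of $u$, the chosen one lies within $3x$. Chebyshev's inequality then gives an error tail with exponent greater than $2p$.

(b) We may take $t$ and $\bar t$ to be powers of two. For each $t$, use $4t+1$ blocks and a $1/2$-net of at most $5^t$ unit vectors in the first $t$ coordinates. In each net direction take the median of the projected block means. Let $\hat u_t$ minimize the largest discrepancy from these medians. Its error is at most four times the largest error of a median. Chebyshev's inequality and a union bound give
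$$\Pr\big(\|\hat u_t-u_{\le t}\|>x\sqrt{t/n}\big)\le(C_1/x)^{2t}.$$

Let $\mathcal C_t=\{y:\|y_{\le t}-\hat u_t\|\le2C_1\sqrt{t/n}\}$. Choose $U$ in $\bigcap_{t_0\le t\le\bar t}\mathcal C_t$, with $t_0$ the least value for which this set is nonempty.

If $u\in\mathcal C_{\bar t}$, let $\tau$ be the least value with $u\in\bigcap_{\tau\le t\le\bar t}\mathcal C_t$. Then $\|(U-u)_{\le t}\|\le4C_1\sqrt{\max\{t,\tau\}/n}$, and $\Pr(\tau=y)\le2^{-y}$ for $y\ge2$.

If $u\notin\mathcal C_{\bar t}$, the error is at most $2\|\hat u_{\bar t}-u_{\le\bar t}\|$. This event contributes at most $(C\bar t/n)^{t/2}4^{-\bar t}$ to the $t$-th moment. The claim follows from $\sum_{y\ge1}y^{t/2}2^{-y}\le(Ct)^{t/2}$. ∎

**Lemma 5** (Unbiased Polynomials). For every real polynomial $f$ of degree at most $n$, there is an unbiased estimator $\hat f$ of $f(u)$ with
$$\mathbb E\hat f^2\le\mathbb E\big|f(u+\sqrt{e/n}\,\zeta)\big|^2.$$
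Here $\zeta=(\gamma+\mathrm i\gamma')/\sqrt2$, and $\gamma,\gamma'$ are independent $\mathcal N(0,\operatorname{Cov}X)$ vectors.

*Proof.* Estimate each homogeneous part of $f$ by its U-statistic. Write $f(u+y)=\sum_jB_j[y,\dots,y]$ with $B_j$ symmetric and $j$-linear, and put $\xi_i=X_i-u$. Substitution gives
$$\hat f=\sum_j\binom nj^{-1}\sum_{i_1<\dots<i_j}B_j[\xi_{i_1},\dots,\xi_{i_j}].$$
The summands are orthogonal, so $\mathbb E\hat f^2=\sum_j\binom nj^{-1}b_j$, where $b_j=\mathbb EB_j[\xi_1,\dots,\xi_j]^2$. By Wick's formula, the right side of the claim is $\sum_jj!(e/n)^jb_j$. Finally, $n!/(n-j)!\ge(n/e)^j$. ∎

**Lemma 6** (A Jackson-Type Kernel). Let $l$ be odd, let $b\ge r$ be integers, and let $\mathbb B$ be the unit ball of $\mathbb R^r$. There is a nonnegative polynomial $K$ of degree at most $2lb$ with $\int_{\mathbb B}K=1$ and
$$\int_{y/l<\|x\|\le1}K\le(3/y)^b\quad(y\ge1),\qquad \operatorname{vol}(\mathbb B)|K(z)|\le\big(9(1+\|z\|)\big)^{2lb}\quad(z\in\mathbb C^r).$$

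*Proof.* Normalize $q(x)=\big(\mathsf T_l(\|x\|)/(l\|x\|)\big)^{2b}$, where $\mathsf T_l$ is the Chebyshev polynomial. This is a polynomial in $\sum_jx_j^2$.

For odd $l$ we have $|\mathsf T_l(t)|=|\sin(l\arcsin t)|$ on $[0,1]$. So $q\ge(2/\pi)^{2b}$ when $\|x\|\le1/l$, which gives $\int_{\mathbb B}q\ge(2/\pi)^{2b}l^{-r}\operatorname{vol}(\mathbb B)$. Also $q\le(l\|x\|)^{-2b}$ on $\mathbb B$, and radial integration gives the first bound. The absolute coefficients of $\mathsf T_l$ sum to at most $3^l$, and $(\pi/2)^{2b}l^r\le3^{2lb}$. This gives the second. ∎

The next lemma is the main step. It produces two weighted points that act, in expectation, like an estimate of $u$ with squared error $\Lambda(m)/n$.

**Lemma 7** (Signed Gradient Oracle). Let $\operatorname{Cov}(X)\preceq\Sigma$, $m\ge1$ and $n\ge Cm$. From the samples one can construct a signed measure $\hat\nu=(1-W)\delta_U+W\delta_V$ whose mean $\nu=\mathbb E\hat\nu$ satisfies
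$$|\nu|(\mathbb R^k)\le1+\frac Cm,\qquad \int\|v-u\|^s\,d|\nu|(v)\le C\Big(\frac{\Lambda(m)}n\Big)^{s/2}.\tag{5}$$
Moreover,
$$\Big\|\int(1+\sqrt n\|v-u\|)^p\,d|\hat\nu|(v)\Big\|_2\le e^{Cm}.\tag{6}$$

*Proof.* By (1), we may round $m$ down to a power of two. For each $a$ with $2^a\le m$ and $\sigma_a>0$, let group $a$ now consist of the coordinates $2^a\le j<2^{a+1}$. Pad the last group with zero coordinates if necessary, and delete them at the end.

Split the samples into thirds. With the first third, estimate all ungrouped coordinates by Lemma 4(a), and use this estimate in both $U$ and $V$. Its $L^{2p}$ error is at most $C\sqrt{\Lambda(m)/n}$, and it is independent of what follows. So it suffices to treat the grouped coordinates, of which there are fewer than $2m$. Multiply group $a$ by $\sqrt n/\sigma_a$. In these units $\operatorname{Cov}(X)\preceq nI$.

*Construction.* Let $K_a$ be the kernel of Lemma 6 in dimension $2^a$, with $b_a=4p2^a$ and with $l_a$ the least odd integer such that
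$$l_a\ge18\big(1+2^{-a}\sqrt m+m\sigma_a/H\big).$$
Put $D_a=2l_ab_a$ and $D=\sum_aD_a$. Then $D_a\ge2^{a+1}+\sqrt m$ and $2m\le D\le Cm$. Put $r_a=A\sqrt{D_a}$, for a constant $A\ge1$ chosen below.

With the second third of the samples, Lemma 4(b) gives a pilot $U$. Its error $\Delta=U-u$ satisfies $\|\Delta_{\le t}\|_t\le C\sqrt t$ for $t\le4D$. Draw each block $V_a$ independently and uniformly from the ball of radius $2r_a/3$ about $U_a$. Define
$$f(y)=\prod_a(2/3)^{2^a}\operatorname{vol}(\mathbb B_a)\,K_a\big((V_a-y_a)/r_a\big),$$
where $\mathbb B_a$ is the unit ball of group $a$. Let $W$ be the estimator of $f(u)$ from Lemma 5, computed on the last third.

*The mean measure.* Given $U$, the mean of $\hat\nu$ is $(1-\kappa)\delta_U+\nu_U$. Here $\nu_U$ has density
$$\prod_ar_a^{-2^a}K_a\big((v_a-u_a)/r_a\big)$$
on the product of the sampling balls, and $\kappa=\prod_a\kappa_a$ is its mass. Let $\nu_0$ be the probability measure with the same density on the product of the balls of radius $r_a$ about $u_a$.

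Call group $a$ *good* if $\|\Delta_a\|\le r_a/3$. Its sampling ball then lies between the balls of radii $r_a/3$ and $r_a$ about $u_a$. Lemma 6 and Bernoulli's inequality give
$$0\le1-\kappa_a\le(9/l_a)^{b_a}\le2^{-b_a}m^{-2p}.$$
If all groups are good, then $\nu_U\le\nu_0$ and $0\le1-\kappa\le m^{-2p}$.

For a bad group, Lemma 6 gives $\kappa_a\le(54\|\Delta_a\|/r_a)^{D_a}$. For a fixed nonempty set $B$ of groups, let $\pi_B$ be the product of these expressions over $B$, and put $D_B=\sum_{a\in B}D_a$. The weighted arithmetic–geometric mean inequality gives
$$\pi_B^2\le\Big(\frac{54^2\sum_{a\in B}\|\Delta_a\|^2}{A^2D_B}\Big)^{D_B}.$$
All coordinates in $B$ are among the first $2D_B$. The pilot bound with $t=2D_B$ therefore gives $\|\pi_B\|_2\le e^{-D_B}$, once $A$ is a large enough constant. Hence
$$\sum_{B\ne\emptyset}\|\pi_B\|_2\le\prod_a(1+e^{-D_a})-1\le Cm^{-2p}.$$

When $B$ is the set of bad groups, the conditional mean of $\hat\nu$ has total variation norm at most $3\pi_B$. Both atoms always lie within $Y=\|\Delta\|+A\sqrt D$ of $u$, and $\|Y\|_{4D}\le C\sqrt m$. By the Cauchy–Schwarz inequality, $|\nu|\le\nu_0+\nu_1$ for a measure $\nu_1$ with
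$$\int(1+\|v-u\|)^s\,d\nu_1\le Cm^{s/2-2p}\le Cm^{-s}.$$

Now return to the original units, in which distances shrink by a factor of at least $\sqrt n$. Since $\Lambda(m)\ge1/m$, the contribution of $\nu_1$ is within (5). Under $\nu_0$, Lemma 6 bounds the $L^p$ error of block $a$ by $C\sigma_ar_a/(l_a\sqrt n)$. By Minkowski's inequality and (2), the squared $L^p$ norm of the whole error is at most
$$\frac Cn\sum_a\frac{\sigma_a^22^a}{l_a}\le\frac{CH^2}{nm}\le\frac{C\Lambda(m)}n .$$
This proves (5).

*The second moment.* In the rescaled units, Lemma 6 and the same mean inequality give
$$|f(u+z)|\le\big(C(Y+\|z\|)/\sqrt D\big)^D .$$
The Gaussian shift in Lemma 5 has dimension at most $D$ and covariance at most $CI$. Its $L^{2D}$ norm is therefore at most $C\sqrt D$. Thus $\mathbb E[W^2\mid U,V]\le(CY/\sqrt D)^{2D}$. Since $2D+2p\le4D$, we obtain $\mathbb E(1+2|W|)^2(1+Y)^{2p}\le e^{Cm}$, which proves (6). ∎

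### B. Orthogonalizing the Invariant Gradient

Fix a client and a vector $\theta$ in the unit ball. Write $g(\eta)=\nabla_\theta R_i(\theta,\eta)$, $h(\eta)=\nabla_\eta R_i(\theta,\eta)$ and $\eta^*=\eta_i(\theta)$. The map $h$ is a bi-Lipschitz bijection. Put
$$\Gamma=g\circ h^{-1},\qquad \phi(\eta)=1+\sqrt n\|\eta-\eta^*\|,\qquad \beta=\min\{s-1,1/2\}.$$
Then $\Gamma(0)=\nabla F_i(\theta)$. The next lemma is a Taylor correction in the spirit of [9], [19].

**Lemma 8** (Orthogonal Gradient). From $n\ge C$ samples one can construct a random function $S:\mathbb R^k\to\mathbb R^d$ such that, for every $\eta$,
$$\|\mathbb ES(\eta)-\Gamma(0)\|\le C(\|\eta-\eta^*\|^s+n^{-s}),\tag{7}$$
$$\|S(\eta^*)-\Gamma(0)\|_2\le Cn^{-1/2},\qquad \|S(\eta)-S(\eta^*)\|_2\le Cn^{-(1+\beta)/2}\phi(\eta)^p.\tag{8}$$

*Proof.* If $s=1$, take the sample average $\bar g(\eta)$ of $\nabla_\theta\ell$. Assumptions 1 and 3 give both claims. Now let $s>1$.

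For $1\le j\le J$ put $A_j(\eta)=(\nabla^j\Gamma)(h(\eta))$. By the chain rule, $A_j$ is a sum of at most $C$ compositions of $(\nabla h)^{-1}$ and derivatives of $g$ and $h$ of orders $1,\dots,j$. No traces occur. So the $A_j$ are bounded by $C$, and $\nabla^J\Gamma$ is $(s-J)$-Hölder with constant $C$.

Call an estimator $\hat A$ of a bounded multilinear map $A$ *admissible* if
$$\|\mathbb E\hat A-A\|\le Cn^{-s}\quad\text{and}\quad\|(\hat A-A)[v_1,\dots,v_j]\|_2\le Cn^{-1/4}$$
for all fixed unit vectors $v_1,\dots,v_j$. Conditioning shows that compositions of independent admissible estimators are admissible. Sample averages are admissible for the derivatives of $g$ and $h$.

For $(\nabla h)^{-1}$, take $q=\lfloor c\sqrt n\rfloor$ independent sample Hessians $\mathsf H_1,\dots,\mathsf H_q$, each averaged over $q$ samples. With $\gamma=\mu/L^2$, use the Neumann series
$$\gamma\sum_{t=0}^q\prod_{l=1}^t(I-\gamma\mathsf H_l).$$
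Each factor contracts a fixed vector in $L^2$ by $\varrho=(1-\mu^2/L^2)^{1/2}$. By telescoping, the $t$-th product applied to a unit vector deviates from its mean by at most $Ct\varrho^{t-1}/\sqrt q$ in $L^2$. The truncation bias is at most $C\varrho^q$. So this estimator is admissible.

Splitting the samples into a bounded number of parts now gives independent admissible estimators $\hat A_j$, together with independent sample averages $\bar g,\bar h_1,\dots,\bar h_J$. Set
$$S=\bar g+\sum_{j=1}^J\frac{(-1)^j}{j!}\hat A_j[\bar h_1,\dots,\bar h_j].$$
Up to an error $Cn^{-s}\sum_j\|h(\eta)\|^j$, its mean is the Taylor polynomial of $\Gamma$ about $h(\eta)$, evaluated at $0$. This gives (7).

Put $x=\phi(\eta)/\sqrt n$, so that $\|\bar h_j(\eta)\|_2\le Cx$. The $j$-th term of $S$ has $L^2$ norm at most $Cx^j$. This gives the first bound in (8), and it handles the terms $j\ge2$ in the second.

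Replacing $\hat A_1$ by $\nabla\Gamma(0)$, at both $\eta$ and $\eta^*$, costs at most $Cx(n^{-1/4}+x^\beta)\le Cx^{1+\beta}$. What remains is the increment of $\bar g-\nabla\Gamma(0)\bar h_1$. Its mean is $\Gamma(h(\eta))-\Gamma(0)-\nabla\Gamma(0)h(\eta)$, which has norm at most $Cx^{1+\beta}$. Its centered part has $L^2$ norm at most $Cx/\sqrt n$, by Assumption 1. This proves (8). ∎

### C. Convergence Analysis with Exit

**Theorem 2** (The Bias and Variance of One Client). Under Assumptions 1–4, let $\|\theta\|\le1$, $m\ge1$ and $n\ge Cm$. From $n$ samples, client $i$ can compute $G\in\mathbb R^d$ with
$$\|\mathbb EG-\nabla F_i(\theta)\|^2\le C\Big(\frac{\Lambda(m)}n\Big)^s,\qquad \mathbb E\|G-\nabla F_i(\theta)\|^2\le\frac Cn+\frac{e^{Cm}}{n^{1+\beta}}.$$

*Proof.* The client runs gradient descent in $\eta$ on a signed measure, starting from $\delta_0$. The steps are numbered $j=T_0,\dots,1$, where $T_0=\lceil\log n/\log(1/\rho)\rceil$. Step $j$ uses $n_j=\lfloor n/(4j^2)\rfloor$ fresh samples and the budget $m_j=\lfloor m\rho^{j-1}\rfloor$.

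At each current atom $\eta$, the client applies Lemma 7 to the sample gradients $\nabla_\eta\ell(\theta,\eta;Z)$. If $m_j=0$, it uses instead the point mass at the estimator of Lemma 4(a). The atom is replaced by the image of the resulting measure under $v\mapsto\eta-v/L$, multiplied by the atom's weight. The condition $n\ge Cm$ makes every batch large enough.

The final measure $\hat\pi$ has finitely many atoms and total mass one. With $S$ built from the unused half of the samples, set
$$G=\int S\,d\hat\pi.$$
We will use $\|\eta^*\|\le C$ and
$$\|\eta-v/L-\eta^*\|\le\rho\|\eta-\eta^*\|+\|v-h(\eta)\|.\tag{9}$$

*Bias.* Each step is linear in the current measure and uses fresh data. So $\pi=\mathbb E\hat\pi$ is obtained by composing the mean kernels. Replace each mean kernel by its absolute value, normalized to mass one. By (5), the normalizing factors are at least one and have product at most $\prod_{m_j\ge1}(1+C/m_j)\le C$.

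Hence $|\pi|$ is at most $C$ times the law of an ordinary inexact gradient descent. By (1), (5) and Lemma 4(a), its gradient error at step $j$ has $L^s$ norm at most $Cj\rho^{-j/2}\sqrt{\Lambda(m)/n}$. By (9), its final error has $L^s$ norm at most
$$C\rho^{T_0}+C\sum_jj\rho^{j/2}\sqrt{\Lambda(m)/n}\le C\sqrt{\Lambda(m)/n}.$$
Integrating (7) against $|\pi|$ gives the first claim.

*Variance.* Let $j_0\le C\log2m$ be the number of steps with $m_j\ge1$. Before these steps there is a single atom. Since $\rho^{-j_0}\le Cm$, (9) shows that this atom satisfies $\|\phi\|_{2p}\le Cm$.

Inequality (9) also gives $\phi(\eta-v/L)\le\phi(\eta)(1+\sqrt n\|v-h(\eta)\|)$. By (6) and the conditional Minkowski inequality, step $j\le j_0$ multiplies $\|\int\phi^p\,d|\hat\pi|\|_2$ by at most $(Cj)^pe^{Cm_j}$. Since $\sum_jm_j\le Cm$, its final value is at most $e^{Cm}$. Because $\hat\pi$ has mass one,
$$G=S(\eta^*)+\int\big(S(\eta)-S(\eta^*)\big)\,d\hat\pi(\eta).$$
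Conditioning on $\hat\pi$ and applying (8) gives the second claim. ∎

**Theorem 3** (The Upper Bound of FedSOG). Under Assumptions 1–4, Algorithm 1 with all $N$ clients uses $O(\log2n)$ rounds and satisfies
$$\mathbb E\|\hat\theta-\theta^*\|^2\le C\,\mathcal E(N,n).$$
On invariant instances, the bound $C\,\mathcal E(N',n)$ holds under every exit pattern of Section III-A that leaves at least $N'$ clients in each round.

*Proof.* Put $N'=N$ for the first claim. Consider a round with $n'\ge C$ fresh samples per client, and write $M'=M(N',n')$. Given the past and the set of participants, the messages are independent. By Theorem 2 and (1), their average estimates the participants' average gradient with mean squared error at most
$$C\,\mathcal E(N',n')+\frac{e^{Cm}}{N'(n')^{1+\beta}}.\tag{10}$$

For any fixed $\omega>0$, a small enough $c$ in Algorithm 1 gives $e^{Cm}\le C(N')^\omega$ and $n'\ge Cm$. Take $\omega=1/2$ if $s=1$, and $\omega=\beta/(4s)$ otherwise. The last term of (10) is then at most $C\mathcal E(N',n')$ in each of three cases.

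- If $s=1$, it is at most $C/(n'\sqrt{N'})\le C\Lambda(M')/n'$.
- If $s>1$ and $N'\le(n')^{4s}$, it is at most $C/(N'n')$.
- If $s>1$ and $N'>(n')^{4s}$, it is at most $C/\sqrt{N'}\le C(n')^{-2s}\le C(\Lambda(M')/n')^s$.

By (1), the mean squared error in round $t$ is therefore at most $Ct^{4s}\mathcal E(N',n)$. This also holds when the clients upload $0$. In that case $n\le Ct^2$, the gradient has norm at most $2L$, and $\mathcal E(N',n)\ge n^{-2s}$.

Under either hypothesis of the theorem, $\theta^*$ minimizes the participants' average of the $F_i$. The exact projected step thus contracts toward $\theta^*$ by $\rho$, and
$$\|\hat\theta-\theta^*\|_2\le\rho^T+C\sum_{t\ge1}\rho^{t-1}t^{2s}\sqrt{\mathcal E(N',n)}\le C\sqrt{\mathcal E(N',n)}.\qquad∎$$

## VI. Minimax Rates and the Price of Exit

### A. Exit Strategy under Ordinary Smoothness

**Theorem 4** (The Minimax Rate). Let $s=1$. For all $N,n,d,k$ and $\Sigma$, the minimax squared error over all losses and instances satisfying Assumptions 1–4 lies between $c\Lambda(M)/n$ and $C\Lambda(M)/n$. The same holds over invariant instances.

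On invariant instances, FedSOG with at least $N^\varepsilon$ clients per round, where $0<\varepsilon\le1$, has error at most $C\Lambda(M)/(\varepsilon n)$. The same bound holds for $\mathbb EF_i(\hat\theta)-F_i(\theta^*)$ at every client, including those that have exited.

*Proof.* We have $1/N\le C/M\le C\Lambda(M)$, so Theorems 1 and 3 match. If $N'\ge N^\varepsilon$, then $M(N',n)\ge\varepsilon M/2$, and (1) applies. The last claim follows from the smoothness of $F_i$. ∎

Since $\Lambda(1)=1$, the minimax speedup over a single client is of order $1/\Lambda(M)$, which is at most $\lceil\log2N\rceil$. Table I evaluates $\Lambda$ by direct summation.

**Table I.** Order of $\Lambda(M)$. The power-law rows assume $k\ge M$, and their constants depend on $\gamma$.

| Spectrum | $\Lambda(M)$ |
|---|---|
| $\lambda_j=1/k$ | $\min\{1,k/M\}$ |
| $\lambda_j\propto j^{-\gamma}$, $0<\gamma<1$ | $1$ |
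| $\lambda_j\propto j^{-1}$ | $\log(2k/M)/\log(2k)$ |
| $\lambda_j\propto j^{-\gamma}$, $1<\gamma<2$ | $M^{1-\gamma}$ |
| $\lambda_j\propto j^{-2}$ | $\log^2(2M)/M$ |
| $\lambda_j\propto j^{-\gamma}$, $\gamma>2$ | $1/M$ |

For a flat spectrum with $k\ge M$, one client already attains the minimax order on invariant instances. A larger gain requires a number of clients exponential in $k$.

### B. Smoother Losses

For $s>1$, Theorems 1 and 3 match whenever $\Lambda(M)$ is at most a constant times $\Lambda_*(M)$. Testing $j=1$, $j=\min\{M,k\}$ and $j=k$ in the definition of $\Lambda_*$ shows that this holds for flat spectra. It also holds for power laws with $\gamma\notin\{1,2\}$, with constants depending on $\gamma$.

In particular, for a flat spectrum and every $s\ge1$, the minimax squared error is of order
$$\frac1{Nn}+\Big(\frac1n\cdot\frac{k}{k+M}\Big)^s .$$
With a Lipschitz Hessian, a flat spectrum and $k\ge M$, this is $1/(Nn)+1/n^2$. On invariant instances, all clients beyond about $n$ can then exit at a constant cost.

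For a general spectrum, the inequality $\lambda_j\le\Lambda_*(M)(j+M)/j^2$ gives $\Lambda(M)\le C\log^2(2k)\Lambda_*(M)$. So for $s>1$ our bounds may differ by a factor of up to $C\log^{2s}(2k)$. We have not closed this gap.

## VII. Conclusion

We determined the minimax error for an invariant parameter under ordinary smoothness, strong convexity, bounded optima and a known noise bound. The number of clients enters only through $\min\{n,\log N\}$, and parameter orthogonality at the optimum does not change this. The same result supports an exit strategy: on invariant instances, any fixed power of the number of clients retains the minimax order. Two questions remain open: the exact rate for every spectrum when $s>1$, and adaptation to an unknown $\Sigma$.

## References

[1] Z. Hao, Z. Cui, T. Yang, X. Wu, H. Feng, and B. Hu, "Invariant federated learning for edge intelligence: Mitigating heterogeneity and asynchrony via exit strategy and invariant penalty," arXiv:2503.06158, 2025.

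[2] L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai, "Exploiting shared representations for personalized federated learning," *ICML*, 2021.

[3] K. Pillutla et al., "Federated learning with partial model personalization," *ICML*, 2022.

[4] N. Tripuraneni, M. I. Jordan, and C. Jin, "On the theory of transfer learning: The importance of task diversity," *NeurIPS*, 2020.

[5] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, 1948.

[6] D. R. Cox and N. Reid, "Parameter orthogonality and approximate conditional inference," *J. R. Stat. Soc. B*, 1987.

[7] J. Hahn and W. Newey, "Jackknife and analytical bias reduction for nonlinear panel models," *Econometrica*, 2004.

[8] L. Mackey, V. Syrgkanis, and I. Zadik, "Orthogonal machine learning: Power and limitations," *ICML*, 2018.

[9] S. Bonhomme, K. Jochmans, and M. Weidner, "A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models," arXiv:2412.10304.

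[10] G. Dhaene and M. Weidner, "Approximate functional differencing," arXiv:2301.13736.

[11] J. Beyhum, G. Dhaene, C. Pakel, and M. Weidner, "Approximate operator inversion for average effects in nonlinear panel models," arXiv:2605.05037.

[12] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Relat. Fields*, 1999.

[13] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, 2011.

[14] K. Tian, W. Kong, and G. Valiant, "Learning populations of parameters," *NeurIPS*, 2017.

[15] R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade, "Maximum likelihood estimation for learning populations of parameters," *ICML*, 2019.

[16] J. Lee and E. H. Kennedy, "Minimax rates for learning smooth populations of parameters," arXiv:2610.04135.

[17] Y. Hao and A. Orlitsky, "Data amplification: Instance-optimal property estimation," *ICML*, 2020.

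[18] A. Nemirovski, "Topics in non-parametric statistics," Saint-Flour lecture notes, Springer, 2000.

[19] V. Koltchinskii and M. Li, "Functional estimation in high-dimensional and infinite-dimensional models," arXiv:2310.16129.

[20] W. Chang and A. K. Kuchibhotla, "Sharp debiasing for smooth functional estimation in Banach spaces," arXiv:2604.01470.

[21] H. Tverberg, "A generalization of Radon's theorem," *J. London Math. Soc.*, 1966.

[22] I. Komargodski, M. Naor, and E. Yogev, "How to share a secret, infinitely," *TCC*, 2016.

[23] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, 1986.

[24] G. Lugosi and S. Mendelson, "Mean estimation and regression under heavy-tailed distributions: A survey," *Found. Comput. Math.*, 2019.

[25] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira, "Sub-Gaussian mean estimators," *Ann. Statist.*, 2016.
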